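# The attainable limit laws for estimators of the conditional tail moment without a second order condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\ge0$ be of Pareto-type with extreme value index $\gamma$, and let $\theta_{p,\beta}$ be its conditional tail moment of order $\beta<1/\gamma$ at level $p$. Nothing more is assumed about the tail. Call a law *attainable* if one sequence of estimators, based on $n$ independent observations, has it as the limit of its normalised error for every such distribution with $\gamma$ in a given interval. We determine all attainable laws in three cases. If $\gamma\beta\le1/2$, $p\to0$ and $np\to\infty$, they are the convolutions of the normal limit of the empirical estimator with an arbitrary law. If $\gamma\beta>1/2$ and $np\to\infty$, the empirical estimator has a stable limit. With its normalisation, a law is attainable exactly when, for some $C$, it gives mass at least $\exp\{-C(|t|^{1/(1-\gamma\beta)}+\eta^{-C})\}$ to every interval $(t-\eta,t+\eta)$ with $\eta\le1$. Thus centred normal limits with arbitrarily small variance are attainable, but no estimator has a faster rate for all Pareto-type distributions. If $np\to\lambda\in(0,\infty)$, a double exponential condition characterises the limits of the logarithmic error. The results extend to the mean and variance of an excess-of-loss payment.

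## 1 Introduction

Reinsurance prices depend on the moments of the largest claims, about which the data say least. The best known quantity of this kind is the conditional tail expectation, a coherent risk measure in the sense of Artzner et al. (1999). Goegebeur, Guillou, Pedersen and Qin (2022) studied the more general conditional tail moment (CTM)
$$\theta_{p,\beta}=E\big(X^\beta\mid X>U(1/p)\big),\qquad U(x)=\inf\{y:F(y)\ge1-1/x\},$$
for a claim $X\ge0$ of Pareto-type, meaning that $1-F$ is regularly varying with index $-1/\gamma<0$.

Their limit theorems use two further assumptions. The first is a second order condition, with the number of order statistics matched to its unknown rate function. The second is $\gamma<1/(2\beta)$. It fails for $\beta=2$ in their automobile claim data, which leaves them without inference for the variance of the reinsurance payment.

Each assumption can be avoided at a price. Without a second order condition, the empirical estimator is asymptotically normal for $\gamma\beta\le1/2$, but has a stable limit for $1/2<\gamma\beta<1$ (Csörgő and Mason, 1986). In the latter range, replacing the largest observations by a fitted tail gives a normal limit and a faster rate, but brings back the second order condition. See Peng (2001), Johansson (2003), Necir et al. (2010) and, for recent work on expected shortfall, Daouia et al. (2025). Methods based on a fixed number of order statistics need no second order condition, and have non-normal limits (Weissman, 1978; Müller and Wang, 2017; Müller, 2025). For the index $\gamma$ itself, Lederer et al. (2025) analyse a data-driven estimator under regular variation alone.

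These results concern particular estimators. The lower bounds of Hall and Welsh (1984), Drees (2001) and Devroye et al. (2016) concern all estimators, but are worst-case bounds over classes with quantitative constraints. To our knowledge, it has not been determined what a single estimator can achieve at every fixed Pareto-type distribution, even for the ordinary mean. Is the stable limit forced? Is its rate?

We answer these questions by describing all attainable limit laws. Up to $\gamma=1/(2\beta)$, the empirical estimator is efficient at intermediate levels. Above this value its rate is still optimal, but its limit law can be replaced by a normal law with as small a variance as desired. Its error can even be reduced by an order of magnitude with any probability less than one. However, an estimator which does so with probability tending to one under the second order condition is worse than the empirical estimator by an unbounded factor, along a subsequence, at some other Pareto-type distribution.

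Section 2 contains the results for the CTM and the construction of the estimators. Section 3 treats excess-of-loss reinsurance, and Section 4 contains the proofs. All limits are taken at a fixed distribution; we make no claim about finite sample performance.

## 2 Conditional tail moment

Fix $\beta>0$, put $\xi=\gamma\beta\in(0,1)$, and let $p=p_n\in(0,1]$ be deterministic. Write
$$Q(u)=U(1/u)^\beta,\qquad a_n=Q(1/n),\qquad \theta=\theta_{p,\beta}=\frac1p\int_0^pQ(u)\,du .$$
This agrees with the definition above when $F$ is continuous, and $p=1$ gives $E(X^\beta)$. From an i.i.d. sample $X_1,\dots,X_n$, form $Y_j=X_{n-j+1,n}^\beta$ and the empirical estimator
$$\hat\theta=\frac1{np}\int_0^{np}Y_{\lceil t\rceil}\,dt .$$

Let $\Xi$ be an interval, possibly a single point, and let $\mathcal P(\Xi)$ be the set of all Pareto-type distributions on $[0,\infty)$ with $\xi\in\Xi$. We define the normalised error $Z_n$ of an estimator $T_n$ in three cases.

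- **Case I.** $\Xi\subset(0,1/2]$, $p\to0$, $np\to\infty$. Here $Z_n=np(T_n-\theta)/c_n$, with $c_n^2=n\int_{1/n}^p\{Q(u)-Q(p)\}^2du$.
- **Case II.** $\Xi\subset(1/2,1)$, $np\to\infty$. Here $Z_n=np(T_n-\theta)/a_n$.
- **Case III.** $\Xi\subset(0,1)$, $np\to\lambda\in(0,\infty)$. Here $T_n>0$ and $Z_n=\ln(T_n/\theta)$.

**Definition.** A probability measure $\nu$ on $\mathbb R$ is *attainable on* $\Xi$ if there are estimators $T_n$ such that $Z_n\xrightarrow{d}\nu$ for every $F\in\mathcal P(\Xi)$.

Estimators may be randomised. Remark 2.1 shows that randomisation is not needed to attain any of the laws below.

### 2.1 The attainable laws

**Theorem 2.1** *In Case I the normalised error of $\hat\theta$ converges to $N(0,1)$, and $\nu$ is attainable on $\Xi$ if and only if $\nu=N(0,1)*\pi$ for some probability measure $\pi$.*

No regularity is required of the competing estimators here; for efficiency bounds of this pointwise kind, see Pfanzagl (2003). Our main result shows that the situation changes completely when $\gamma>1/(2\beta)$.

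**Theorem 2.2** *In Case II, $\nu$ is attainable on $\Xi$ if and only if for every $\xi\in\Xi$ there is $C\in(0,\infty)$ such that*
$$\nu\big((t-\eta,t+\eta)\big)\ \ge\ \exp\big\{-C\big(|t|^{1/(1-\xi)}+\eta^{-C}\big)\big\},\qquad t\in\mathbb R,\ 0<\eta\le1. \tag{1}$$

Since $1/(1-\xi)>2$, every law $N(0,s^2)$ with $s>0$ is attainable on $(1/2,1)$. So is $(1-\varepsilon)\delta_0+\varepsilon N(0,1)$ for every $\varepsilon\in(0,1)$. The point mass $\delta_0$ is not attainable, even when $\gamma$ is known. With $p=\beta=1$, these are statements about estimating the mean of a non-negative variable attracted to a stable law of index in $(1,2)$. The exponent $1/(1-\xi)$ is that of the left tail of this stable law. It also appears in the deviation bounds of Devroye et al. (2016) under a bounded moment of order $1/\xi$.

The lower bound holds without assuming that any limit law exists.

**Theorem 2.3** *In Case II, fix $\xi$ and any $F_0\in\mathcal P(\{\xi\})$ with a continuous tail quantile function.*

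*(i) Every sequence of estimators has at least one of the following properties.*

- *For some $F\in\mathcal P(\{\xi\})$, $|Z_n|\to\infty$ in probability along a subsequence.*
- *For some $F$ that coincides with $F_0$ beyond a finite point, and some $C$, the quantity $\liminf_nP(|Z_n-t|<\eta)$ is at least the right-hand side of (1) for all $t\in\mathbb R$ and $0<\eta\le1$.*

*(ii) There are no random closed intervals $J_n$ that have $\liminf_nP(\theta\in J_n)>0$ and length $o_P(a_n/(np))$ for every $F\in\mathcal P(\{\xi\})$.*

Take for $F_0$ a Burr distribution. An estimator that improves on the empirical rate whenever the second order condition holds cannot have the second property in (i), so it has the first. No data-driven choice of threshold avoids this.

Finally, we consider levels such as $p=1/n$ and $p=1/(2n)$, which are those used in the numerical work of Goegebeur et al. (2022).

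**Theorem 2.4** *In Case III, $\nu$ is attainable on $\Xi$ if and only if for every $\eta>0$ there is $C\in(0,\infty)$ such that*
$$\nu\big((t-\eta,t+\eta)\big)\ \ge\ \exp\big\{-Ce^{C|t|}\big\},\qquad t\in\mathbb R. \tag{2}$$
*If instead $np\to0$, no estimator makes $\ln(T_n/\theta)$ tight for every $F\in\mathcal P(\Xi)$.*

### 2.2 Construction of the estimators

Suppose for now that $\Xi=[\xi_-,\xi_+]$. Let $\ell=\lfloor\sqrt n\rfloor$, and let $\hat\xi$ be the projection of $\log_2(Y_\ell/Y_{2\ell})$ on $\Xi$. For $k\le\ell$ we use preliminary estimators of the types proposed by Peng (2001) and Weissman (1978):
$$\tilde\theta_k=\hat\theta-\frac1{np}\Big\{\sum_{j\le k}Y_j-\frac{kY_k}{1-\hat\xi}\Big\},\qquad \tilde a_k=k^{\hat\xi}Y_k .$$
For $\delta>0$, let $\hat\tau(\delta)$ be the smallest $k\ge1$ such that
$$\big|\hat\xi^{-1}\ln(Y_j/Y_{2j})-\ln2\big|\le\delta\quad\text{for all }k\le j\le\ell .$$
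This statistic will serve as a *lower* bound on the number of order statistics used.

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process. As in LePage et al. (1981), we realise the order statistics for all $n$ by $Y_j=Q(\Gamma_j/\Gamma_{n+1})$. Let $\tau(\delta)$ be the smallest $k\ge1$ such that $|\ln\{\Gamma_{2j}/(2\Gamma_j)\}|\le\delta$ for all $j\ge k$. Put $\sigma(k)=(k/\Gamma_k)^\xi$ and, for $\xi>1/2$,
$$\mu(k)=\sum_{j>k}\Big(\Gamma_j^{-\xi}-\int_{j-1}^ju^{-\xi}du\Big)+\frac{k(\Gamma_k^{-\xi}-k^{-\xi})}{1-\xi}.$$
Since $\Gamma_j-j=O(\sqrt{j\ln j})$ almost surely, the series converges locally uniformly in $\xi\in(1/2,1)$.

**Lemma 2.1** *Let $F\in\mathcal P(\Xi)$ and fix $k$ and $\delta$. Almost surely $\hat\xi\to\xi$, $\tilde a_k/a_n\to\sigma(k)$, and $\hat\tau(\delta)=\tau(\delta)$ for large $n$. In Case II, $np(\tilde\theta_k-\theta)/a_n\to\mu(k)$ in probability.*

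A single random variable controls all these limits. Put $D_j=|\ln(\Gamma_j/j)|$, and let $B$ be the smallest $b\ge1$ such that
$$j\min(D_j,1)^2\le3(b+2\ln j)\quad\text{for all }j\ge1. \tag{3}$$

**Lemma 2.2** *We have $P(B\ge b)\le4e^{-b}$. There are positive constants $K,c,k_0$, depending only on $\Xi$, such that the following hold for all $\xi\in\Xi$.*

*(i) If $\delta\le1/4$, $b\ge\max(B,e/\delta^2)$ and $k\ge\tau(\delta)$, then $D_k\le8\delta\ln b$. If also $\xi_->1/2$ and $\delta\le(1-\xi_+)/16$, then*
$$|\mu(k)|\le K\delta^{2\xi_--1}b^{1-\xi}+1 .$$

*(ii) Let $k\ge k_0$. If $B\le k^{1/4}$, then $D_k\le k^{-1/4}$. If $\xi_->1/2$ and $B\le k^c$, then $|\mu(k)|+|\sigma(k)-1|\le k^{-5c}$.*

In Case II, the limit law of the explicit estimator $\tilde\theta_{\max(k,\hat\tau(\delta))}$ therefore has tails at most $4\exp(-At^{1/(1-\xi)})$ for large $t$, where $A\to\infty$ as $\delta\to0$.

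To obtain a prescribed law $\nu$ with full support, we aim at a chosen value $z$ of the error. We then correct the aim using more and more order statistics, allowing only summable corrections. Limiting the corrections in this way is in the spirit of Lepskii (1990).

The *recursion* takes as input a number $z$ and pairs $(\mu_i,\sigma_i)$, $i\ge1$, with $\sigma_i>0$. It uses independent auxiliary variables $r_i$, uniform on $[i^{-2},2i^{-2}]$, and $\zeta_{ij}\sim\nu$. Set $z_1=z$ and
$$y_i=\mu_i+z_i\sigma_i,\qquad I_i=\{x:|\mu_{i+1}+x\sigma_{i+1}-y_i|<r_i\sigma_1\}.$$
If $z_i\in I_i$, put $z_{i+1}=z_i$. Otherwise let $z_{i+1}$ be the first of $\zeta_{i1},\zeta_{i2},\dots$ to fall in $I_i$; we call this a *redraw at step $i$*. Whatever the input,
$$|y_{i+1}-y_i|<r_i\sigma_1,\qquad |y_i|\le H:=|\mu_1|+(|z|+4)\sigma_1. \tag{4}$$

A *ladder* is a sequence of integers $k_i\to\infty$ that are measurable functions of $z$ and $(\Gamma_j)$ and can be recovered from the data. By this we mean that there are functions $\hat k_i$ of $z$ and the order statistics with $P(\hat k_i=k_i)\to1$ for all $i$, $z$ and $F\in\mathcal P(\Xi)$. A ladder defines the following inputs.

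| | Ideal input | Observed input |
|---|---|---|
| Case II | $\big(\mu(k_i),\ \sigma(k_i)\big)$ | $\big(\tilde\theta_{\hat k_i},\ \tilde a_{\hat k_i}/(np)\big)$ |
| Case III | $\big(\ln\sigma(k_i),\ 1\big)$ | $\big(\ln\{\tilde a_{\hat k_i}(np)^{-\hat\xi}/(1-\hat\xi)\},\ 1\big)$ |

**Lemma 2.3** *Consider Case II or III, with $\Xi$ compact and $\nu$ of full support. Suppose there are a ladder and constants $b_i=b_i(z)$ with $\sum_ie^{-b_i/2}\le1/64$ such that, for the ideal input and all $z\in\mathbb R$, $\xi\in\Xi$, a redraw at step $i$ implies*

*(a) $B\ge b_i$;*

*(b) $\nu(I_i)\ge e^{-B/2}$, provided $I_i$ meets $[-H,H]$.*

*Then $\nu$ is attainable on $\Xi$.*

**Remark 2.1** Our estimators depend only on the order statistics and on auxiliary randomness. Given the order statistics, the sample is uniform over its $m$ distinct rearrangements, and $m\ge n$ unless all observations coincide. If the sample is the $i$-th rearrangement in lexicographic order, report the conditional $i/(m+1)$-quantile of $T_n$. This changes the conditional distribution function by at most $1/m$, and so gives a non-randomised estimator with the same limit law.

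## 3 Premium calculation: mean and variance of the payment

Under an excess-of-loss contract with retention $R$, the reinsurer pays $(X-R)_+$. Write $\Pi_\beta=E(X-R)_+^\beta$. The net premium is $\Pi_1$, and the variance of the payment is $V=\Pi_2-\Pi_1^2$. Below we take $\beta=1$ for $\Pi_1$ and $\beta=2$ for $V$.

**Corollary 3.1** *(i) Let $R\ge0$ be fixed. The laws attainable by $n(T_n-\Pi_1)/U(n)$ on an interval of indices $\gamma$ within $(1/2,1)$, and by $n(T_n-V)/U(n)^2$ on an interval within $(1/4,1/2)$, are those described in Theorem 2.2.*

*(ii) Let $R=U(1/p)$ with $np\to\lambda\in(0,\infty)$. The laws attainable by $\ln(T_n/\Pi_1)$ on an interval of indices within $(0,1)$, and by $\ln(T_n/V)$ on an interval within $(0,1/2)$, are those described in Theorem 2.4.*

The restriction $\gamma<1/4$ is thus not needed for a normal limit of a variance estimator, even without a second order condition. In (ii), for every $s>0$, one estimator has $\ln(T_n/V)\to N(0,s^2)$ for all Pareto-type distributions with $\gamma<1/2$. This is impossible with $s=0$.

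## 4 Proofs

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions (Bingham et al., 1987). The variable $W$ is uniform on $(0,1)$, and $W_j=\Gamma_j/\Gamma_{n+1}$, $j\le n$, are uniform order statistics. The count $N_p=\#\{j:W_j\le p\}$ satisfies $N_p-np=O_P(\sqrt{np})$.

### 4.1 Attaining a prescribed law

**Proof of Lemma 2.1.** Almost surely $\Gamma_j/j\to1$, so the ratios $\Gamma_{2j}/\Gamma_j$ are bounded and $W_{2\ell}\to0$. The uniform convergence theorem gives $Y_j/a_n\to\Gamma_j^{-\xi}$ for each $j$, and
$$\max_{j\le\ell}\big|\ln(Y_j/Y_{2j})-\xi\ln(\Gamma_{2j}/\Gamma_j)\big|\to0 .$$
The numbers $|\ln\{\Gamma_{2j}/(2\Gamma_j)\}|$ tend to zero, and almost surely none equals $\delta$. The first three assertions follow.

In Case II, choose $\xi'\in(1/2,\xi)$. Potter's bounds and monotonicity give $Q(u)\le K'a_n(nu)^{-\xi'}$ for $1/n\le u<1$ and large $n$. Hence
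$$np\hat\theta-\sum_{W_j\le p}Q(W_j)=O_P\big(\sqrt{np}\,Q(p/2)\big)=o_P(a_n).$$
For fixed $t>1$, almost surely,
$$\frac1{a_n}\Big\{\sum_{W_j\le t/n}Q(W_j)-n\int_0^{t/n}Q\Big\}\to S_t:=\sum_{\Gamma_j\le t}\Gamma_j^{-\xi}-\frac{t^{1-\xi}}{1-\xi}.$$
The corresponding centred sum over $t/n<W_j\le p$ has variance at most $na_n^{-2}\int_{t/n}^1Q^2=O(t^{1-2\xi'})$, uniformly in large $n$. Since $\Gamma_j-j=O(\sqrt{j\ln j})$, as $t\to\infty$ we have
$$S_t\to S:=\sum_{j\ge1}\Big(\Gamma_j^{-\xi}-\int_{j-1}^ju^{-\xi}du\Big)\quad\text{almost surely}.$$
Thus $np(\hat\theta-\theta)/a_n\to S$ in probability. Finally, $S-\sum_{j\le k}\Gamma_j^{-\xi}+k\Gamma_k^{-\xi}/(1-\xi)=\mu(k)$. ∎

**Proof of Lemma 2.2.** In this proof $K$ may change from line to line. For $0\le x\le1$, Chernoff's bound gives
$$P(D_j\ge x)\le2\exp\{-j(e^{-x}-1+x)\}\le2e^{-jx^2/3}.$$
So (3) fails with probability at most $2e^{-b}\sum_jj^{-2}\le4e^{-b}$, which gives the tail bound for $B$. With $w_j=e^{D_j}-1$ we have $|\sigma(k)-1|\le w_k$ and
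$$|\mu(k)|\le\sum_{j>k}j^{-\xi}w_j+\frac{k^{1-\xi}w_k}{1-\xi}+k^{-\xi}. \tag{5}$$

(i) Put $m=b/\delta^2$. Then $em\le b^2$, so $\ln m\le b$. For $j\ge m$, the right-hand side of (3) is at most $9b\ln(ej/m)$. As $3\delta<1$, this gives
$$D_j\le3\delta\{(m/j)\ln(ej/m)\}^{1/2}\le3\delta,\qquad j\ge m. \tag{6}$$
For $\tau(\delta)\le j<m$, double the index $\lceil\log_2(m/j)\rceil$ times. Each doubling changes $D$ by at most $\delta$, so
$$D_j\le\delta\{4+\log_2(m/j)\}\le4\delta\ln(em/j),\qquad\tau(\delta)\le j<m. \tag{7}$$
Both bounds are at most $8\delta\ln b$.

Under the additional assumptions, (7) gives $w_j\le D_je^{D_j}\le K\delta(m/j)^{(1-\xi_+)/2}$ for $\tau(\delta)\le j<m$. For $j\ge m$ we use $w_j\le2D_j$, (6) and $\xi_->1/2$. Together these yield
$$\sum_{j\ge\tau(\delta)}j^{-\xi}w_j+\sup_{j\ge\tau(\delta)}j^{1-\xi}w_j\le K\delta m^{1-\xi}=K\delta^{2\xi-1}b^{1-\xi}.$$
Now apply (5).

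(ii) If $B\le k^c$ with $0<c\le1/4$ and $k$ is large, (3) gives $D_j\le Kj^{(c-1)/2}$ for $j\ge k$. Taking $c=1/4$ proves the first claim. For the second, take $c=(\xi_--1/2)/6$. By (5),
$$|\mu(k)|+|\sigma(k)-1|\le Kk^{(1+c)/2-\xi}\le Kk^{-11c/2},$$
which is at most $k^{-5c}$ for large $k$. ∎

**Proof of Lemma 2.3.** *Step 1: the ideal recursion.* By (a), there are only finitely many redraws. The ideal input satisfies $\mu_i\to0$ and $\sigma_i\to1$. Hence $y_\infty=\lim y_i$ equals the final value of $z_i$, and it lies in $[-H,H]$ by (4).

Let $\mathsf J_\xi(z,A)$ be the probability that some redraw occurs and $y_\infty\in A$. A redrawn value has conditional law $\nu(\cdot\mid I_i)$. Summing over the possible times of the last redraw, and using (a), (b) and the tail bound for $B$, we get
$$\mathsf J_\xi(z,A)\le\nu(A)\sum_iE\big(e^{B/2};B\ge b_i\big)\le8\nu(A)\sum_ie^{-b_i/2}\le\nu(A)/8 .$$
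The law of $y_\infty$ is the kernel $\mathsf K_\xi(z,\cdot)=\{1-\mathsf J_\xi(z,\mathbb R)\}\delta_z+\mathsf J_\xi(z,\cdot)$.

*Step 2: choosing the law of $z$.* For a finite signed measure $\rho$, put $\rho\mathsf A=\rho-\rho\mathsf K_\xi$. This measure has total mass zero. By Step 1, $\|\rho\mathsf A\|\le\|\rho\|/4$ in total variation norm, and $|\rho|\le a\nu$ implies $|\rho\mathsf A|\le a\nu/4$. Therefore
$$\pi_\xi=\sum_{m\ge0}\nu\mathsf A^m$$
has total mass one and satisfies $\pi_\xi\ge2\nu/3$. It is thus a probability measure, and $\pi_\xi\mathsf K_\xi=\nu$.

*Step 3: continuity.* At step $i$, the recursion compares $r_i$ with the numbers $|\mu_{i+1}+x\sigma_{i+1}-y_i|/\sigma_1$ for $x=z_i,\zeta_{i1},\zeta_{i2},\dots$. These numbers are independent of $r_i$. So almost surely there is no tie, and only finitely many comparisons are made. Consequently, for each $i$, the values $z_1,\dots,z_i$ are almost surely unchanged by sufficiently small changes in the first $i$ input pairs.

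The ideal input is continuous in $\xi$, and (a) bounds the time of the last redraw independently of $\xi$. Hence $\|\mathsf K_{\xi'}(z,\cdot)-\mathsf K_\xi(z,\cdot)\|\to0$ as $\xi'\to\xi$, for each $z$. By dominated convergence,
$$\tfrac34\|\pi_{\xi'}-\pi_\xi\|\le\|(\pi_{\xi'}-\pi_\xi)\mathsf K_{\xi'}\|=\|\pi_\xi(\mathsf K_\xi-\mathsf K_{\xi'})\|\to0 .$$

*Step 4: the estimator.* Draw $z$ from $\pi_{\hat\xi}$. Run the recursion on the observed input for at most $n$ steps, stopping before any index exceeding $\ell$ is needed. Let $T_n$ be the last position $y_i$ in Case II, and its exponential in Case III. If this is undefined, an event whose probability tends to zero, put $T_n=1$.

By Step 3 and $\hat\xi\to\xi$, we may suppose that $z$ has law $\pi_\xi$ and is independent of the data. The recursion commutes with increasing affine maps. So $Z_n$ is the last position of the recursion run on the observed input normalised in the same way as $T_n$.

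By Lemma 2.1, each normalised input pair converges in probability to the ideal one; in Case III we also use $\theta\sim a_n\lambda^{-\xi}/(1-\xi)$. By Step 3, the $i$-th normalised position $y_{i,n}$ converges in probability to $y_i$. By (4), with probability tending to one,
$$|Z_n-y_{i,n}|\le\{\sigma_1+o_P(1)\}\sum_{j\ge i}2j^{-2}.$$
This bound holds however biased the later inputs are, which is why no second order condition is needed. Letting $n\to\infty$ and then $i\to\infty$ shows that $Z_n\to y_\infty$ in probability. The law of $y_\infty$ is $\pi_\xi\mathsf K_\xi=\nu$. ∎

It is enough to prove sufficiency for compact $\Xi$. Indeed, any interval is a locally finite union of overlapping compact intervals. Choose an independent uniform cut point in each overlap, and let $\log_2(Y_\ell/Y_{2\ell})$ select which estimator to use. Almost surely $\xi$ is not a cut point, so the selection is asymptotically independent of the sample.

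**Proof of sufficiency in Theorem 2.2.** Condition (1) at $\xi_-$ implies (1) on all of $\Xi$ with a common $C\ge1$. Choose $\delta\le(1-\xi_+)/16$ so small that
$$2K\delta^{2\xi_--1}\le1/(4C),\qquad17C\delta\le1/2 .$$
Put $k_i=2^{i-1}\max\{N,\tau(\delta)\}$ and $b_i=(2^{i-1}N)^c$. By Lemma 2.1 this is a ladder. Take the integer $N\ge k_0$, as a function of $\lceil|z|\rceil$, so large that $\sum_ie^{-b_i/2}\le1/64$, that $6i^2<b_i^\delta$ for all $i$, and that all $b\ge b_1$ satisfy
$$b\ge e/\delta^2,\qquad Cb^{1/2}\le b/4,\qquad2+(|z|+4)b^{8\delta}\le K\delta^{2\xi_--1}b^{1-\xi_+}.$$
By Lemma 2.2(i), every $b\ge\max(B,b_1)$ then satisfies
$$H+1\le b^{1-\xi}/(4C),\qquad b^{-8\delta}\le\sigma_j\le b^{8\delta}\quad\text{for all }j. \tag{8}$$

To check (a), suppose $B\le b:=b_i$. Lemma 2.2(ii) gives $|\mu_j|+|\sigma_j-1|\le b^{-5}$ for $j=i,i+1$. By (4) and (8), $|z_i|=|y_i-\mu_i|/\sigma_i\le2b$. Hence
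$$|\mu_{i+1}+z_i\sigma_{i+1}-y_i|\le6b^{-4}<i^{-2}b^{-1}\le r_i\sigma_1 ,$$
and there is no redraw at step $i$.

To check (b), suppose there is a redraw at step $i$. Then $B>b_i$, so (8) holds with $b=B$. The half-length of $I_i$ is
$$r_i\sigma_1/\sigma_{i+1}\ge\eta:=B^{-17\delta}.$$
If $I_i$ meets $[-H,H]$, it contains an interval $(t-\eta,t+\eta)$ with $|t|\le H+1$. By (1) and (8),
$$-\ln\nu(I_i)\le C(H+1)^{1/(1-\xi)}+CB^{17C\delta}\le B/4+B/4 .$$
Lemma 2.3 applies. ∎

**Proof of sufficiency in Theorem 2.4.** Let $1\le C_1\le C_2\le\dots$ be constants for which (2) holds with $\eta=i^{-2}$. Put $\delta_i=1/(32C_i)$ and $\tau_i=\tau(\delta_i)$. Choose increasing integers $N_i\ge k_0$, depending on $\lceil|z|\rceil$, such that $b_i=N_i^{1/4}$ satisfies $\sum_ie^{-b_i/2}\le1/64$ and
$$b_i>\max(2i^2,e/\delta_i^2),\qquad C_ie^{C_i(|z|+5)}\le b_i^{5/8}/2 .$$
Define $k_1=\max(N_1,\tau_1)$ and, for $i\ge2$,
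$$k_i=N_i\lceil e^{d_i/\delta_i}\rceil,\qquad d_i=\big|\ln(k_1/\Gamma_{k_1})-\ln(\tau_i/\Gamma_{\tau_i})\big| .$$
By Lemma 2.1, $d_i$ is consistently estimated by $|\ln(\tilde a_{\hat k_1}/\tilde a_{\hat\tau(\delta_i)})|/\hat\xi$. If $k_1=\tau_i$, both quantities vanish for large $n$. Otherwise $e^{d_i/\delta_i}$ is almost surely not an integer. So $(k_i)$ is a ladder.

A redraw at step $i$ requires $|\mu_{i+1}-\mu_i|\ge i^{-2}$. Since $|\mu_j|\le D_{k_j}$, we then have $D_{k_j}\ge i^{-2}/2>k_j^{-1/4}$ for some $j\in\{i,i+1\}$. Lemma 2.2(ii) gives $B>k_j^{1/4}\ge b_j\ge b_i$, which is (a).

If $j\ge2$, Lemma 2.2(i) gives
$$D_{k_1}\le d_j+D_{\tau_j}\le\delta_j\ln k_j+8\delta_j\ln B\le12\delta_i\ln B .$$
If $j=1$, the final bound follows directly from the same lemma. Thus $H\le|z|+4+12\delta_i\ln B$. If $I_i$ meets $[-H,H]$, then (2) yields
$$-\ln\nu(I_i)\le C_ie^{C_i(H+1)}\le C_ie^{C_i(|z|+5)}B^{3/8}\le B/2 .$$
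This is (b), and Lemma 2.3 applies. ∎

### 4.2 Lower bounds

We combine two classical tools: Baire's theorem, to pass from pointwise to locally uniform statements, and a change of measure.

Let $\mathcal H$ be the set of increasing $C^1$ bijections $h$ of $(0,1]$ whose elasticity $\kappa_h(u)=uh'(u)/h(u)$ is positive and tends to $1$ as $u\downarrow0$. Give it the metric $\sup|\kappa_h-\kappa_{\tilde h}|$. Since $h(u)=\exp\{-\int_u^1\kappa_h(t)\,dt/t\}$, the space $\mathcal H$ is isometric to an open subset of $\{\kappa\in C[0,1]:\kappa(0)=1\}$, so it is a Baire space.

The set $\mathcal H^*$ of maps equal to the identity near $0$ is dense. To see this, first make $\kappa_h$ equal to $1$ near $0$. Then add a small perturbation over a long logarithmic range so that $\int_0^1(\kappa_h-1)\,du/u=0$.

Fix $F_0\in\mathcal P(\{\xi\})$ with continuous tail quantile function $U_0$; outside Theorem 2.3(i), take a strict Pareto distribution. Let $F_h$ be the law of $U_0(1/h(W))$, and let $P_h$ denote sampling from it. Its function $Q$ is $Q_0\circ h$, so $F_h\in\mathcal P(\{\xi\})$. If $h\in\mathcal H^*$, then $F_h$ coincides with $F_0$ beyond a finite point.

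If $h_m\to h$, then $h_m$ and $h_m'$ converge locally uniformly on $(0,1]$. By Scheffé's lemma, $F_{h_m}\to F_h$ in total variation. Also, for each $\varepsilon>0$ we have $h_m(u)\ge c_\varepsilon u^{1+\varepsilon}$ for large $m$. By dominated convergence, $\theta$, $a_n$ and $c_n$ are continuous functions of $h$ for fixed $n$.

**Lemma 4.1** *For integers $M\ge1$, let $A_n(h,M)$ be events of one of the forms*
$$\{np|T_n-\theta(F_h)|\le Ma_n(F_h)\},\qquad\{|\ln(T_n/\theta(F_h))-t_0|\le s_M\},\qquad\{\theta(F_h)\in J_n\},$$
*where $t_0,s_M$ are constants and $J_n$ is a random closed interval. Suppose that each $h\in\mathcal H$ has an $M$ with $P_h(A_n(h,M))\ge1/M$ for all $n\ge M$.*

*Then there are $h_0\in\mathcal H^*$, $M$ and $\delta\in(0,1/2]$ with the following property. Let $u_n>0$ tend to zero, let $g\in C^1(\mathbb R)$ have compact support and $|g'|\le\delta$, and put $h_n(u)=h_0(ue^{g(\ln(u/u_n))})$. Then, for large $n$,*
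$$P_{h_0}\big(A_n(h_n,M)\big)\ge\exp\big\{-M\big(nu_n\mathcal I(g)+1\big)\big\},\qquad\mathcal I(g)=3\int_{\operatorname{supp}g}e^{|g(x)|+x}dx. \tag{9}$$

**Proof.** The events are defined by closed conditions, so the continuity properties above make $h\mapsto P_h(A_n(h,M))$ upper semicontinuous. The sets $\{h:P_h(A_n(h,M))\ge1/M\text{ for all }n\ge M\}$ are therefore closed, and they cover $\mathcal H$. One of them contains a closed ball of radius $\delta\le1/2$ about some $h_0\in\mathcal H^*$.

Put $f_n(u)=ue^{g(\ln(u/u_n))}$. For large $n$, $f_n$ differs from the identity only on an interval that it maps onto itself and on which $h_0$ is the identity. So $h_n$ lies in the ball.

With $\psi(y)=y-1-\ln y$, the Kullback–Leibler divergence of the law of $f_n(W)$ from that of $W$ is
$$-\int_0^1\ln f_n'=\int_0^1\psi(f_n')=u_n\int\psi\big(e^{g(x)}(1+g'(x))\big)e^xdx\le u_n\mathcal I(g).$$
Hence $\mathrm{KL}(P_{h_n}\|P_{h_0})\le nu_n\mathcal I(g)$. Now use the inequality $P'(A)\ln\{1/P(A)\}\le\mathrm{KL}(P'\|P)+\ln2$, valid for any probability measures $P,P'$ and event $A$. ∎

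Below, $F=F_{h_0}$, $F_n=F_{h_n}$ and $\Lambda(x)=(1-x^2)_+^2$. Note that $|\Lambda'|\le2$.

**Proof of Theorem 2.3.** (i) If the first property fails, Lemma 4.1 applies to the first family of events. Take $u_n=1/n$. By the uniform convergence theorem,
$$\frac{a_n(F_n)}{a_n(F)}\to e^{-\xi g(0)},\qquad\frac{np\{\theta(F_n)-\theta(F)\}}{a_n(F)}\to\Delta(g):=\int e^{(1-\xi)x}\big(e^{-\xi g(x)}-1\big)dx. \tag{10}$$
Given $t$ and $\eta$, put $G=\xi^{-1}\ln(2M/\eta)$, $L=2G/\delta$ and
$$g(x)=G\Lambda(x/L)+w\Lambda(x-x_0),\qquad|w|\le\delta/2,\quad x_0\ge L+1 .$$
The two bumps do not overlap, so $|g'|\le\delta$.

The first bump contributes at most $e^{(1-\xi)L}/(1-\xi)$ to $\Delta(g)$ in absolute value. The second contributes $e^{(1-\xi)x_0}\Delta(w\Lambda)$, where $w\mapsto\Delta(w\Lambda)$ is continuous, strictly decreasing and zero at $0$. Define $x_0$ by
$$e^{(1-\xi)x_0}=C'\big(|t|+e^{(1-\xi)L}\big),$$
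with $C'$ large enough in terms of $\xi$ and $\delta$. Then $x_0\ge L+1$, and we can choose $w$ so that $\Delta(g)=t$. Moreover,
$$\mathcal I(g)\le3e^{G+L}+3e^{x_0+2}\le C\big(|t|^{1/(1-\xi)}+\eta^{-C}\big),$$
with $C$ independent of $t$ and $\eta$.

Since $Me^{-\xi G}=\eta/2$, (10) shows that $A_n(h_n,M)\subset\{|Z_n-t|<\eta\}$ for large $n$, where $Z_n$ is computed at $F$. Now (9) gives the second property.

(ii) Suppose such intervals exist. Apply Lemma 4.1 to the third family, with $u_n=1/n$ and $g=w\Lambda$, $|w|\le\delta/2$. Under $F$, each point $\theta(F_n)$ lies in $J_n$ with probability eventually at least some $c'>0$ that does not depend on $w$. Take finitely many values of $w$, more than $1/c'$ in number. By (10), the corresponding points are separated by a fixed multiple of $a_n/(np)$. With probability tending to one, $J_n$ therefore contains at most one of them, a contradiction. ∎

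**Proof of necessity in Theorem 2.2.** If $\nu$ is attainable, the first property in Theorem 2.3(i) fails. The second property, with $\eta/2$ in place of $\eta$, and the portmanteau theorem give (1). ∎

**Proof of the remaining parts of Theorem 2.4.** Let $\nu$ be attainable. Fix $\eta>0$ and a point $t_0$ in the support of $\nu$. Lemma 4.1 applies to the second family with $s_M=\eta/4$. With $u_n=p$,
$$\ln\frac{\theta(F_n)}{\theta(F)}\to\Delta^*(g):=\ln\Big\{(1-\xi)\int_{-\infty}^0e^{(1-\xi)x-\xi g(x)}dx\Big\}.$$
Take $g(x)=w\Lambda(x/L)$ with $L\ge1$ and $|w|\le\delta L/2$. Since $\Lambda\ge1/2$ on $[-1/2,0]$, splitting the integral at $-L/2$ gives
$$e^{\Delta^*(g)}\ge e^{\xi\delta L/4}\big(1-e^{-(1-\xi)L/2}\big)\quad\text{if }w=-\delta L/2,$$
$$e^{\Delta^*(g)}\le e^{-\xi\delta L/4}+e^{-(1-\xi)L/2}\quad\text{if }w=\delta L/2 .$$
By continuity in $w$, we can solve $\Delta^*(g)=t$ with $L=C'(1+|t|)$, where $C'$ depends only on $\xi$ and $\delta$. Then $\mathcal I(g)\le3e^{2L}$, and (9) gives
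$$\liminf_nP_{h_0}\big(|Z_n-t_0-t|\le\eta/2\big)\ge\exp\{-M(3\lambda e^{2L}+1)\}.$$
The portmanteau theorem yields (2).

Now let $np\to0$, and suppose that $\ln(T_n/\theta)$ is tight for every $F$. Use the same perturbations with $t_0=0$ and $s_M=M$. Then (9) gives $\liminf_nP_{h_0}(|\ln(T_n/\theta)-t|\le M+1)\ge e^{-M}$ for every real $t$. This is impossible, because infinitely many of these events are disjoint. ∎

### 4.3 Case I and the payment

**Proof of Theorem 2.1.** For each $T>1$ we have $\liminf c_n^2/a_n^2\ge\int_1^Tt^{-2\xi}dt$, which is unbounded in $T$. Restricting the integral defining $c_n^2$ to $[p/4,p/2]$ gives a second lower bound. Thus
$$a_n=o(c_n),\qquad\sqrt{np}\,Q(p)=O(c_n). \tag{11}$$
Put $\phi_n(u)=\{Q(u)-Q(p)\}_+$ and $\bar\phi_n(u)=\phi_n(\max(u,1/n))$. Then $0\le\bar\phi_n\le a_n$. By Karamata's theorem, $\int\phi_n=O(pQ(p))$ and $n\int(\phi_n-\bar\phi_n)=O(a_n)$. Hence
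$$n\operatorname{Var}\bar\phi_n(W)\sim n\operatorname{Cov}\big(\phi_n(W),\bar\phi_n(W)\big)\sim c_n^2. \tag{12}$$

*Sufficiency.* For $j$ between $N_p$ and $\lceil np\rceil$, $Y_j/Q(p)\to1$ uniformly in probability. So
$$np(\hat\theta-\theta)=\sum_{j=1}^n\Big\{\phi_n(W_j)-\int\phi_n\Big\}+o_P\big(\sqrt{np}\,Q(p)\big).$$
Replacing $\phi_n$ by $\bar\phi_n$ changes the sum by $O_P(a_n)$. By (11), (12) and Lindeberg's theorem, the normalised error of $\hat\theta$ tends to $N(0,1)$.

Let $\hat c_n$ be the $L^2(1,np)$ norm of $t\mapsto Y_{\lceil t\rceil}-Y_{\lceil np\rceil}$. Almost surely, $\sup_{T\le t\le np}|Y_{\lceil t\rceil}/Q(t/n)-1|$ tends to zero as $n\to\infty$ and then $T\to\infty$. By (11), the range $t\le T$ contributes $o(c_n)$, and the norm of $t\mapsto Q(t/n)$ is $O(c_n)$. Hence $\hat c_n/c_n\to1$. With an independent $\zeta\sim\pi$, the estimator $\hat\theta+\zeta\hat c_n/(np)$ attains $N(0,1)*\pi$.

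*Necessity.* Fix $\xi\in\Xi$, and let $d$ metrise weak convergence. Write $\mathcal L_h(Z_n)$ for the law of the normalised error under $F_h$. For each $m$, the closed sets
$$\{h:d(\mathcal L_h(Z_n),\nu)\le1/m\text{ for all }n\ge M\},\qquad M\text{ large},$$
cover $\mathcal H$, so the union of their interiors is open and dense. Choose $h_0$ in all these unions. Then $\mathcal L_{h_n}(Z_n)\to\nu$ whenever $h_n\to h_0$.

Work at $F=F_{h_0}$. Let $s_n$ be $\bar\phi_n$ standardised to mean zero and variance one. It is continuous on $[0,1]$, and $\sup|s_n|=o(\sqrt n)$. For $t\in\mathbb R$, let $G_n$ be the distribution function with density $1+ts_n/\sqrt n$. The corresponding sampling experiments are locally asymptotically normal with unit information.

The elasticity of $G_n^{-1}$ and the ratio $G_n^{-1}(u)/u$ tend to $1$ uniformly. So $h_n=h_0\circ G_n^{-1}$ tends to $h_0$ in $\mathcal H$, and (11) gives $c_n(F_{h_n})\sim c_n$. With $p'=G_n^{-1}(p)$,
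$$p\,\theta(F_{h_n})=pQ(p)+\int\phi_n\,dG_n+\int_p^{p'}\{Q-Q(p)\}\,dG_n .$$
We have $p'/p\to1$, and $|G_n(p)-p|\le|t|\sqrt{p/n}$ by the Cauchy–Schwarz inequality. The last integral is therefore $o(\sqrt{p/n}\,Q(p))$. By (11) and (12), $np\{\theta(F_{h_n})-\theta\}/c_n\to t$.

It follows that the statistic $Z_n$, computed at $F$, satisfies $Z_n-t\to\nu$ in distribution under each local parameter $t$. Hájek's (1970) convolution theorem states that, in a locally asymptotically normal sequence with unit information, any such limit has the form $N(0,1)*\pi$. ∎

**Proof of Corollary 3.1.** (i) The payment is of Pareto-type with index $\gamma$, and its tail quantile function is $(U-R)_+\sim U$. For $\Pi_\beta$, sufficiency is Theorem 2.2 applied to the payments with $p=1$. For necessity, the argument of Section 4.2 applies with $Q_0(u)=\{U_0(1/u)-R\}_+^\beta$. It uses only that $Q_0$ is continuous, monotone and regularly varying, and that each observation is a fixed function of $h(W)$.

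For $1/4<\gamma<1/2$, the squared average payment estimates $\Pi_1^2$ with error $O_P(n^{-1/2})=o_P(U(n)^2/n)$. Adding or subtracting it converts estimators of $V$ and $\Pi_2$ into one another without changing the limit law.

(ii) Here $\Pi_\beta=\int_0^p\{U(1/u)-U(1/p)\}^\beta du$. Karamata's theorem gives
$$\Pi_1\sim\gamma\,p\,\theta_{p,1},\qquad V\sim\Pi_2\sim\frac{2\gamma^2}{1-\gamma}\,p\,\theta_{p,2}.$$
Since $\gamma$ can be estimated consistently, the result follows from Theorem 2.4. ∎
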